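# The Sharp Generalization Threshold for Adjacent Inputs With Different Labels

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** A classifier can generalize only if the labels have some regularity. Grillo et al. measured this regularity by the Neighbour Input Variation (NIV). For $m$ examples on a $k$-dimensional grid of $N$ inputs and NIV at most $V$, they proved that the worst-case error is at least $1/2$ if $V\ge 2km/N$, and at most $VN/(km)$ for special values of $m$. In this paper, we close the gap between these bounds. Let $D$ be the sum of the $m$ largest degrees of the grid. As $m/N\to0$, we construct a sample and a classifier with error at most $(1+o(1))VN/D$, uniformly in the dimension, the side length and the number $q$ of labels. For large $m$ the constant is optimal, and the threshold for doing better than guessing is $V\sim(1-1/q)D/N$, even with adaptive queries. We then study the error below the threshold, where it can be a straight line or a staircase. Finally, we prove that the threshold for a random sample is asymptotic to $2m/N$ times the expected NIV of a random function.

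**INDEX TERMS** Classification, cut size, data complexity, Green energy, label selection, worst-case error.

## I. INTRODUCTION

Many classification methods assume that similar inputs tend to have the same label. If similarity is described by a graph, this assumption says that few edges join different labels. The number of such edges is called the cut size, and minimizing it is a standard prediction rule [2].

Learning theory has related the cut size to the number of examples in several ways. Guillory and Bilmes [3] bound the mistakes of that rule through an expansion parameter of the sample. This parameter can be optimized within a constant factor on trees [4], and within a polylogarithmic factor on general graphs [5]. Random samples can be analyzed through edge connectivity [6]. These results lose constant or logarithmic factors, so they do not locate the point where generalization becomes impossible.

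Grillo et al. [1] studied this point on the grid $\{1,\dots,n\}^k$, where the NIV is the cut size divided by $N=n^k$. Their Theorem 2 gives error at least $1/2$ when the NIV bound satisfies $V\ge 2km/N$. Their Theorem 3 gives error at most $VN/(km)$ when the sample can be chosen and $\sqrt[k]{m}$ divides $n$. Thus the value of $V$ at which the error reaches $1/2$ is located within a factor of four. The upper bound uses a partition into equal cubes, so it covers neither $1<m<2^k$ nor random samples.

In this paper, we determine the threshold in the same worst-case model. We place the examples at a minimum of an electrostatic energy. A maximum principle shows that the resulting electric flow does not overload any edge, and each input is then labeled according to the examples that supply it. Our contributions are the following:

- An upper bound with the optimal constant as $m\to\infty$ and $m/N\to0$, and the resulting sharp threshold, for all grids and all numbers of labels (Theorem 3 and Corollary 1).
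- An exact threshold in the setting of [1], when the cubes have odd side and $q$ divides $m$ (Theorem 4).
- The order of the optimal error for small NIV, and its limit curve for dense and for sparse samples (Theorem 5).
- The sharp threshold for a random sample, valid for all functions simultaneously (Theorem 6).

Section II defines the error and proves the lower bounds. Section III proves the matching upper bound. Section IV describes the error below the threshold, and Section V treats random samples. Section VI compares the results with earlier work, and Section VII concludes with open questions.

## II. WORST-CASE ERROR AND LOWER BOUNDS

We first fix the notation. Let $n\ge2$, $A=\{1,\dots,n\}^k$ and $N=n^k$. The set of labels is $Y=\{1,\dots,q\}$, with $q\ge2$. Two inputs form an *edge*, written $x\sim y$, if they differ by one in one coordinate and agree in the others. For $T\subseteq A$, let $\partial T$ be the set of edges with exactly one end in $T$.

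The degree $d(x)$ is $2k$ minus the number of coordinates of $x$ in $\{1,n\}$. Its mean is $\bar d=2k(1-1/n)$. For a sample size $1\le m<N$, we write

$$p=\frac mN,\qquad d(S)=\sum_{s\in S}d(s),\qquad D=\max_{|S|=m}d(S).$$

Then $km\le\bar dm\le D\le2km$. We have $D=2km$ if $m\le(n-2)^k$, and $D=km$ if $n=2$. The letter $C$ denotes absolute constants that may change from line to line. In asymptotic statements, all parameters may vary unless they are declared fixed.

*Definition 1 ([1]): For $f:A\to Y$, let $\operatorname{cut}(f)$ be the number of edges whose ends have different labels. The NIV of $f$ is $\nu(f)=\operatorname{cut}(f)/N$.*

*Definition 2: An algorithm queries $f$ on a set $S$ of $m$ inputs, possibly adaptively, and outputs a function $g$ equal to $f$ on $S$. Its error on $f$ is the fraction of $A\setminus S$ on which $g\ne f$. We denote by $\varepsilon(V)$ the minimum over algorithms of the largest error on a function with $\nu(f)\le V$.*

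This is the error of [1, Definition 1], taken for the best algorithm and the worst answers. That definition counts every output of positive probability, so it suffices to consider deterministic algorithms. We measure the NIV bound by

$$\lambda=\frac{NV}{D}.$$

Our first theorem uses an adversary who spreads the answers evenly over several labels.

*Theorem 1: Let $2\le r\le q$ be an integer. Then $\varepsilon(V)\ge1-1/r$ whenever*

$$NV\ge\Big(1-\frac1r\Big)(D+2k)\qquad\text{or}\qquad NV\ge2k\Big\lceil\Big(1-\frac1r\Big)m\Big\rceil. \tag{1}$$

*Proof:* We answer with labels in $\{1,\dots,r\}$. Let $S_\ell$ be the set of queries answered by $\ell$. Let $f_\ell$ agree with the answers on $S$ and equal $\ell$ elsewhere. Every edge cut by $f_\ell$ meets $S\setminus S_\ell$, so $\operatorname{cut}(f_\ell)\le d(S)-d(S_\ell)$.

Under the first condition, always answer with a label for which the current $d(S_\ell)$ is smallest. These totals never differ by more than $2k$. Hence $d(S)\le r\,d(S_\ell)+2k(r-1)$, which gives $\operatorname{cut}(f_\ell)\le(1-1/r)(d(S)+2k)$. Under the second condition, answer cyclically, so that $|S\setminus S_\ell|\le\lceil(1-1/r)m\rceil$.

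In both cases all $r$ functions have NIV at most $V$. The output uses some $\ell\le r$ on at most $(N-m)/r$ inputs outside $S$, so its error on $f_\ell$ is at least $1-1/r$. □

For $r=2$ and even $m$, the conclusion of [1, Theorem 2] therefore holds at half the NIV required there.

For smaller NIV, the geometry of the grid also matters. For $k\ge2$ and $V>0$, define

$$\iota=\max_{r\in\{2,\dots,k\}}\Big(\frac{nV}{r}\Big)^{r/(r-1)}. \tag{2}$$

*Theorem 2: Let $k\ge2$ and $V>0$. For every real $M$ with $\max\{1,1/\iota\}\le M\le N$,*

$$\varepsilon(V)\ge\min\Big\{1-\frac1q,\ \frac1{1/\lambda+4\sqrt{M/\iota}}\Big\}-\frac1{M(1-p)}. \tag{3}$$

*Proof:* Let $r$ attain the maximum in (2), and let $z=M^{1/r}$. We first partition $A$ into boxes $Q$ with

$$|Q|\le N/M,\qquad\sum_Q|\partial Q|\le4rz\,n^{k-1}.$$

If $z\le n$, divide each of the first $r$ axes into intervals of length $\lfloor n/z\rfloor$, the last possibly shorter. This takes at most $2z$ cuts per axis. Each cut has $n^{k-1}$ edges, which are counted twice. If $z>n$, divide the first $\lceil\log_nM\rceil\le2r\log_nz$ axes into single points, and use $(n-1)\log_nz\le z-1$.

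Since $rn^{k-1}=NV\iota^{1/r-1}$, $r\ge 2$ and $M\iota\ge1$, we obtain $\sum_Q|\partial Q|\le4NV\sqrt{M/\iota}$.

Now answer every query by label 1, and let $g$ be the output. Give $Q$ the cost $w_Q=|\partial Q|+d(S\cap Q)$, which is at least $|\partial(Q\setminus S)|$. If $t$ denotes the minimum in (3), then $t\sum_Qw_Q\le NV$.

Let $e_Q(\ell)$ count the inputs of $Q\setminus S$ with $g\neq\ell$, and let $\ell_Q$ maximize it over $\ell\ne1$. Because $t/(q-1)\le1-t$,

$$(1-t)e_Q(1)+t\,e_Q(\ell_Q)\ge(1-t)e_Q(1)+\frac t{q-1}\sum_{\ell\ne1}e_Q(\ell)\ge t\,|Q\setminus S|.$$

Maximize $\sum_Q[(1-t_Q)e_Q(1)+t_Qe_Q(\ell_Q)]$ subject to $0\le t_Q\le1$ and $\sum_Qt_Qw_Q\le NV$. The point $t_Q=t$ is feasible, so the maximum is at least $t(N-m)$. An optimal vertex has at most one fractional coordinate. Setting that coordinate to zero loses at most $N/M$.

Let $f=\ell_Q$ on $Q\setminus S$ when $t_Q=1$, and $f=1$ elsewhere. This function agrees with the answers and has $\operatorname{cut}(f)\le NV$. It differs from $g$ on at least $t(N-m)-N/M$ inputs. □

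## III. AN OPTIMAL SAMPLE AND CLASSIFIER

In this section, we reduce classification to a condition on the sample, and then construct a sample that satisfies it. We use two published results.

- *Thin trees* ([7], based on [8]). If every edge of a connected graph has effective resistance at most $R$, then some spanning tree contains at most $CR|\partial T|$ edges of each cut $\partial T$.
- *Chairman assignment* [9]. For probability vectors $\pi_1,\pi_2,\dots$ on $Y$, there are labels $\ell_1,\ell_2,\dots$ such that $|\sum_{j\le J}(\mathbf 1[\ell_j=\ell]-\pi_j(\ell))|\le1$ for all $J$ and $\ell$.

Each edge of $A$ lies in a subcube with $2^k$ vertices. By Foster's identity and symmetry, its resistance in that cube is $(2^k-1)/(k2^{k-1})$. Rayleigh monotonicity [10] then bounds its resistance in $A$ by

$$R(x,y)\le2/k. \tag{4}$$

The first lemma turns a fractional prediction into a deterministic one. The depth-first order in its proof is borrowed from online graph prediction [11].

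*Lemma 1: Given $U\subseteq A$ and probability vectors $\pi_x$ on $Y$ for $x\in U$, there is $g:U\to Y$ such that every $f:A\to Y$ satisfies*

$$|\{x\in U:g(x)\ne f(x)\}|\le\sum_{x\in U}\big(1-\pi_x(f(x))\big)+2+\frac Ck\operatorname{cut}(f).$$

*Proof:* Take the thin tree given by (4). Summing over label classes, $f$ cuts at most $C\operatorname{cut}(f)/k$ tree edges. Order $U$ by first visit in a depth-first tour of the tree. The tour crosses each tree edge twice, so this order splits into at most $1+C\operatorname{cut}(f)/k$ intervals on which $f$ is constant.

Let $g$ be a chairman assignment in this order. On an interval where $f=\ell$, the number of inputs with $g=\ell$ is at least $\sum\pi_x(\ell)-2$. Summing over the intervals proves the lemma. □

*Lemma 2: Let $S\ne\emptyset$ and $\alpha,\beta\ge0$. Suppose that $|T|\le\alpha|\partial T|+\beta$ for all $T\subseteq A\setminus S$. Then some classifier trained on $S$ makes at most $(\alpha+C/k)\operatorname{cut}(f)+\beta$ mistakes on every $f$.*

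*Proof:* If all observed labels are equal, output that label. The set $T$ of mistakes has $|\partial T|\le\operatorname{cut}(f)$, so the hypothesis gives the claim. Otherwise $\operatorname{cut}(f)\ge k$, because the ends of any edge are joined by $k$ edge-disjoint paths.

Let $U=A\setminus S$. Join a source to each input of $U$ with capacity 1, give each grid edge capacity $\alpha$, and make $S$ the sink. Each cut has capacity $|U\setminus T|+\alpha|\partial T|\ge|U|-\beta$ for some $T\subseteq U$. By the max-flow min-cut theorem, there are weighted paths from $U$ to $S$ of total weight at least $|U|-\beta$. They have weight at most 1 from each starting point, and at most $\alpha$ through each edge.

Choose a probability vector $\pi_x$ such that $\pi_x(\ell)$ is at least the weight of the paths from $x$ to examples with label $\ell$. A path whose ends have different labels contains a cut edge. Therefore $\sum_{x\in U}(1-\pi_x(f(x)))\le\alpha\operatorname{cut}(f)+\beta$. Apply Lemma 1 and use $2\le2\operatorname{cut}(f)/k$. □

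Let $Lu(x)=\sum_{y\sim x}(u(x)-u(y))$ be the Laplacian, and let $G$ be its pseudoinverse. The matrix $G$ is symmetric and satisfies $LG(s,\cdot)=\delta_s-1/N$, where $\delta_s$ is the indicator of $s$. The next lemma is a maximum principle for differences along edges.

*Lemma 3: Let $u:A\to\mathbb R$ be nonconstant, $\mu\ge0$ and $\rho=(L+\mu)u$. The maximum of $u(x)-u(y)$ over $x\sim y$ is attained by a pair with $\rho(x)>\rho(y)$.*

*Proof:* The maximum is positive. After a reflection, we may assume that it is attained with $y=x+e_i$, where $e_i$ is a coordinate vector. Among the maximizing pairs in this direction, choose one with largest $x_i$. Put $w(z)=u(z)-u(z+e_i)$ for $1\le z_i<n$, and $w(z)=0$ for $z_i\in\{0,n\}$. Then

$$\rho(x)-\rho(y)=\mu w(x)+\sum_{\pm}\big(w(x)-w(x\pm e_i)\big)+\sum_{z\sim x,\ z_i=x_i}\big(w(x)-w(z)\big).$$

Every term is nonnegative, and $w(x)>w(x+e_i)$ by the choice of $x$. □

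We can now construct the sample. The function $\Phi$ below is an external potential, which will keep the examples away from the faces of the grid.

*Lemma 4: Let $W\subseteq A$ and $\Phi:A\to\mathbb R$ satisfy $L\Phi\ge p$ outside $W$. Let*

$$a=\max_{s\in W,\ x\sim s}\big[G(s,s)-G(s,x)+\Phi(x)-\Phi(s)\big]. \tag{5}$$

*Then some $S$ of size $m$ satisfies $p|T|\le a|\partial T|$ for all $T\subseteq A\setminus S$.*

*Proof:* Choose $s_1,\dots,s_m\in A$, with repetitions allowed, to minimize

$$\sum_{i<j}G(s_i,s_j)+\sum_j\Phi(s_j).$$

Let $u=\sum_jG(s_j,\cdot)$, so that $Lu=\sum_j\delta_{s_j}-p$. Moving one point cannot lower the energy, so $v_j=u-G(s_j,\cdot)+\Phi$ has a minimum at $s_j$. Hence

$$0\ge Lv_j(s_j)\ge-\frac{m-1}N+L\Phi(s_j),$$

which forces $s_j\in W$. For $x\sim s_j$, the inequality $v_j(s_j)\le v_j(x)$ now gives $u(s_j)-u(x)\le a$.

The function $u$ is nonconstant because $0<p<1$. Moreover, $Lu(x)>Lu(y)$ is possible only when $x$ is one of the $s_j$. Lemma 3 therefore gives $|u(x)-u(y)|\le a$ on every edge. If $T$ contains no $s_j$, then

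$$p|T|=-\sum_{x\in T}Lu(x)=\sum_{x\in T,\ y\notin T,\ x\sim y}\big(u(y)-u(x)\big)\le a|\partial T|.$$

Take any $S$ of size $m$ that contains all the $s_j$. □

It remains to estimate (5). Let $H_t=e^{-tL}$. Since $G(s,x)=\int_0^\infty(H_t(s,x)-1/N)\,dt$, we have

$$G(s,s)-G(s,x)\le F(s,x):=\int_0^\infty|H_t(s,s)-H_t(s,x)|\,dt.$$

The *depth* of $s$ is $\min_i\min\{s_i,n+1-s_i\}$. Part (c) of the next lemma is needed only in Section V.

*Lemma 5: The following hold for $s\sim x$, uniformly in $n$.*

*(a) As $k\to\infty$, $F(s,x)\le(1+o(1))/d(s)$, uniformly in $s$ and $x$.*

*(b) For fixed $k\ge2$, $F(s,x)\to1/(2k)$ as the depth of $s$ tends to infinity.*

*(c) For $0<\mu\le1/2$, the quantity $\|(L+\mu)^{-1}(\delta_s-\delta_x)\|_2^2$ is at most $C/k^2$ if $k\ge3$, and at most $C\log(1/\mu)$ if $k=2$.*

*Proof:* Let $h_t$ be the heat kernel of the path $\{1,\dots,n\}$, so that $H_t(s,x)=\prod_jh_t(s_j,x_j)$. Suppose that $s$ and $x$ differ in coordinate $i$, and put

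$$\gamma_t=h_t(s_i,s_i)-h_t(s_i,x_i),\qquad P_t=\prod_{j\ne i}h_t(s_j,s_j),$$

$$\omega_t=h_t(s_i,s_i)+h_t(x_i,x_i)-2h_t(s_i,x_i).$$

Then $|\gamma_t|\le1$ and $0\le\omega_t\le2$. We have $F(s,x)=\int_0^\infty|\gamma_t|P_t\,dt$, and the quantity in (c) equals $\int_0^\infty te^{-\mu t}\omega_tP_t\,dt$.

The nonconstant eigenfunctions of the path are $b\mapsto\sqrt{2/n}\cos(\pi l(b-\frac12)/n)$ for $1\le l<n$. Their eigenvalues are $4\sin^2(\pi l/2n)\ge4l^2/n^2$, and their increments are at most $\sqrt{2/n}\,\pi l/n$ in absolute value. For $j=0,1,2$, comparison with a Gaussian integral gives

$$\frac1n\sum_{l\ge1}(l/n)^je^{-4tl^2/n^2}\le Ct^{-(j+1)/2}e^{-t/n^2}.$$

Consequently,

$$h_t(b,b)\le\frac1n+\frac C{\sqrt t},\qquad|\gamma_t|\le\frac{Ce^{-t/n^2}}t,\qquad\omega_t\le\frac{Ce^{-t/n^2}}{t^{3/2}}. \tag{6}$$

Let $d_1(b)\in\{1,2\}$ be the degree of $b$ in the path. The function $t\mapsto h_t(b,b)$ is decreasing, and its second derivative is at most $d_1(b)^2+d_1(b)\le6$. Thus

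$$h_t(b,b)\le1-d_1(b)t+3t^2,\qquad h_t(b,b)\le E_t:=e^{-\min\{t,1/6\}/2}. \tag{7}$$

We apply (6) to one or two factors of $P_t$, and (7) to the others. Since $n^{-j}e^{-t/n^2}\le t^{-j/2}$ for $j=1,2$, we obtain

$$|\gamma_t|P_t\le C(1+t)^{-3/2}E_t^{k-2}\quad(k\ge2), \tag{8}$$

$$\omega_tP_t\le C(1+t)^{-2}\quad(k=2),\qquad\omega_tP_t\le C(1+t)^{-5/2}E_t^{k-3}\quad(k\ge3).$$

Integrating the last line against $te^{-\mu t}$ proves (c).

For (a), the first bound in (7) gives $P_t\le(1+o(1))e^{-(d(s)-2)t}$ when $t\le k^{-2/3}$. This range contributes at most $(1+o(1))/d(s)$. By (8), the remaining range contributes $O(e^{-(k-2)k^{-2/3}/2})=o(1/k)$.

For (b), let $z_t$ be the heat kernel of $\mathbb Z$ started at 0. For fixed $t$, the walk from $s$ reaches a face of the grid with probability tending to zero. Hence $|\gamma_t|P_t\to(z_t(0)-z_t(1))z_t(0)^{k-1}$. This limit equals $-\frac1{2k}\frac d{dt}z_t(0)^k$, whose integral is $1/(2k)$. Dominated convergence applies by (8). □

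The following theorem is our main result. Its sample is chosen without seeing any label, and its classifier does not need to know $V$.

*Theorem 3: (a) For all $n,k,m,q$, there are a sample of size $m$ and a classifier whose error on every $f$ is at most*

$$\frac{1+Cp}{1-p}\cdot\frac{N\nu(f)}{km}.$$

*(b) For every $\delta>0$ there is $p_0>0$, depending only on $\delta$, with the following property. For all $n,k,q$ and all $m\le p_0N$, there are a sample of size $m$ and a classifier whose error on every $f$ is at most*

$$(1+\delta)\,\frac{N\nu(f)}D. \tag{9}$$

*Proof:* Lemma 4, followed by Lemma 2 with $\alpha=a/p$ and $\beta=0$, gives error at most

$$\frac{a+Cp/k}{1-p}\cdot\frac{\operatorname{cut}(f)}m. \tag{10}$$

For (a), take $W=A$ and $\Phi(x)=G(x,x)/2$. The bracket in (5) is then $R(s,x)/2$, so $a\le1/k$ by (4).

For (b), consider any sequence of triples $(n,k,m)$ with $p\to0$. By (10) and $1/k\le2m/D$, it suffices to find a subsequence on which we can achieve $a\le(1+o(1))m/D$. If $k=1$, the choice in (a) gives $a=1/2\le m/D$. Otherwise, some subsequence falls into one of the three cases below.

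For an integer $1\le r\le n/2$, let $B_r$ consist of the first $r$ and the last $r$ points of the path. Let $\phi_r$ have path Laplacian $\mathbf 1_{B_r}-2r/n$. Up to sign, the increments of $\phi_r$ are partial sums of this function, so their absolute values are at most $r$.

*Case 1: $k\ge2$ is fixed.* Then $n\to\infty$. Choose $r\to\infty$ with $r/n\to0$ and $rp\to0$. Let $W$ be the set of inputs of depth greater than $r$, and let $\Phi(x)=2p\sum_i\phi_r(x_i)$. Outside $W$, we eventually have $L\Phi\ge2p(1-2rk/n)\ge p$. Lemma 5(b) gives

$$a\le\frac1{2k}+o(1)+2pr\le(1+o(1))\frac mD.$$

*Case 2: $k\to\infty$ and $D/m-\bar d=o(k)$.* Let $\Phi(x)=(\sqrt p/k)\sum_i\phi_1(x_i)$. Then $L\Phi(x)=(\sqrt p/k)(\bar d-d(x))$, so we may take $W=\{x:d(x)>\bar d-k\sqrt p\}$. Lemma 5(a) gives

$$a\le\frac{1+o(1)}{\bar d-k\sqrt p}+\frac{\sqrt p}k=(1+o(1))\frac mD.$$

*Case 3: $k\to\infty$ and $D/m\ge\bar d+\eta k$ for a fixed $\eta>0$.* This forces $3\le n\le2/\eta$, so we may assume that $n$ is fixed. Let $b=2k-D/m$, so that $b\le(2/n-\eta)k$. The number of inputs of degree $2k-j$ is $N_j=\binom kj2^j(n-2)^{k-j}$. Markov's inequality, applied to $2k-d(x)$ on the $m$ inputs of largest degree, gives

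$$\sum_{j\le b+1}N_j\ge\frac m{b+1}\ge\frac m{k+1}.$$

For $j+1\le(2/n-\eta/2)k$, we have

$$\frac{N_{j+1}}{N_j}=\frac{2(k-j)}{(j+1)(n-2)}\ge\frac{2/n}{2/n-\eta/2}=:\Gamma>1.$$

Let $W=\{x:d(x)\ge D/m-1-\lceil\sqrt k\rceil\}$. For large $k$, shifting the index by $\lceil\sqrt k\rceil$ gives $|W|\ge\Gamma^{\sqrt k}m/(k+1)$. In particular, $m/|W|=o(k^{-2})$.

Take $\Phi=-(m/|W|)\,G\mathbf 1_W$, which has $L\Phi=p$ outside $W$. The least positive eigenvalue $c_n$ of $L$ depends only on $n$, so

$$\|G\mathbf 1_W\|_\infty\le\int_0^\infty\min\{1,\sqrt N\,e^{-c_nt}\}\,dt=O(k).$$

Thus $\|\Phi\|_\infty=o(1/k)$, and Lemma 5(a) gives $a\le(1+o(1))m/D$. □

Together with Theorem 1, this locates the threshold for beating the error $1-1/q$ of a uniform guess.

*Corollary 1: Let $0<\delta<1$ and $2/\delta\le m\le p_0(\delta)N$. Define*

$$V^*=\Big(1-\frac1q\Big)\frac DN.$$

*If $V\le(1-\delta)V^*$, then $\varepsilon(V)\le(1-\delta^2)(1-1/q)$. If $V\ge(1+\delta)V^*$, then $\varepsilon(V)\ge1-1/q$.*

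*Proof:* The first claim follows from (9). The second follows from Theorem 1 with $r=q$, since $2k/D\le2/m\le\delta$. □

In particular, for large $m$ the factor $1+\delta$ in (9) cannot be replaced by a constant below 1 on any grid, even with adaptive queries. When the grid splits into equal cubes of odd side, there is no error term.

*Theorem 4: Let $w\ge3$ be an odd divisor of $n$, and let $m=(n/w)^k$. Then $\varepsilon(V)\le NV/(2km)$. If $2\le r\le q$ and $r$ divides $m$, then*

$$\varepsilon(V)\ge1-\frac1r\quad\Longleftrightarrow\quad V\ge\Big(1-\frac1r\Big)\frac{2km}N.$$

*Proof:* As in [1], partition $A$ into $m$ cubes of side $w$ and give each cube the label of one example. We take this example to be the centre $s$.

Regard one cube as a grid with its own $G$ and $\partial$. By symmetry, $G(s,s)-G(s,x)=(1-w^{-k})/(2k)$ for each $x\sim s$. By Lemma 3, this bounds the difference of $G(s,\cdot)$ along every edge. Summing $LG(s,\cdot)$ over the set $T$ of mistakes in the cube gives $|T|\le(w^k-1)|\partial T|/(2k)$.

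All edges of $\partial T$ are cut by $f$. Sum over the cubes and divide by $N-m=m(w^k-1)$ to obtain the upper bound. The equivalence then follows from the second condition in (1). □

For example, take $k=q=2$, $n=90$ and $m=100$. The theorems of [1] place the cut size at which the error reaches $1/2$ between 100 and 400. Theorem 4 shows that it is exactly 200.

## IV. CLASSIFICATION ERROR BELOW THE THRESHOLD

In this section, we show that the error below the threshold is governed by the two quantities $\lambda$ and $\iota$. We use the inequality of Bollobás and Leader [12]: if $|T|=tN$ with $0<t\le1/2$, then

$$|\partial T|\ge n^{k-1}\min_{r\in\{1,\dots,k\}}r\,t^{1-1/r}. \tag{11}$$

*Theorem 5: Let $k\ge2$ and $NV\ge2k$.*

*(a) There is an absolute $c>0$ such that, if $p\le1/2$ and $\lambda\le c$, then*

$$\tfrac1{400}\min\{\lambda,\iota\}\le\varepsilon(V)\le C\min\{\lambda,\iota\}.$$

*(b) If $p\to0$, $\lambda$ is bounded and $\lambda/\iota\to0$, then $\varepsilon(V)=(1+o(1))\min\{\lambda,1-1/q\}$.*

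*(c) Suppose that $m\to\infty$, $km/n^{k-1}\to0$ and $\lambda\to\lambda_0$. If $1-\frac1r<\lambda_0<1-\frac1{r+1}$ for a fixed integer $1\le r<q$, then $\varepsilon(V)\to1-1/r$.*

*Proof:* We first claim that, if $nV<1$ and $\nu(f)\le V$, then one *dominant* label covers at least $(1-\iota)N$ inputs. Here $\iota<1/4$. A union of label classes has at most $NV$ boundary edges, so by (11) its density is at most $\iota$ or at least $1-\iota$. If every class had density at most $\iota$, adding classes one at a time would give a union with density in $(\iota,2\iota]$. This is impossible, which proves the claim.

(a) Theorem 3(a) gives error at most $C\lambda$. Choose $c\le1/4$ so that this error is below $1/4$. If $nV\ge1$, then $\iota\ge1/4\ge\lambda$ and the upper bound follows. If $nV<1$, the output takes the dominant label on more than half of $A$, so it identifies that label. Predicting it everywhere outside $S$ has error at most $2\iota$.

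For the lower bound, let $\tau=\min\{\lambda,\iota\}$ and $M=400/\tau$. If $M\le N$, Theorem 2 gives $\varepsilon(V)\ge\tau/81-\tau/200$. If $M>N$, compare a constant function with its modification at one unqueried input. Both have cut size at most $2k$, so $\varepsilon(V)\ge1/N>\tau/400$.

(b) Theorem 3(b) gives $\varepsilon(V)\le(1+o(1))\lambda$. Lemma 1 with uniform $\pi_x$ gives $\varepsilon(V)\le1-1/q+o(1)$, because $NV/k\le2\lambda m=o(N)$.

For the lower bound, notice that $\lambda N\ge1/p\to\infty$. Take $M=K/\lambda$, where $K\to\infty$ so slowly that $K\le\lambda N$ and $K\lambda/\iota\to0$. Theorem 2 applies, with $\sqrt{M/\iota}=o(1/\lambda)$ and $1/M=o(\lambda)$, and gives the claim.

(c) The lower bound follows from Theorem 1, or is trivial if $r=1$. For the upper bound, $nV=\lambda D/n^{k-1}\to0$, so $\iota\to0$. The output of Theorem 3(b) therefore takes the dominant label on at least $(1-\lambda_0-o(1))N>N/(r+1)$ inputs. At most $r$ labels occur more than $N/(r+1)$ times. Divide $A\setminus S$ as equally as possible among those labels. This prediction is correct on at least $\lfloor(N-m)/r\rfloor-\iota N$ inputs outside $S$. □

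When $\lambda$ tends to a positive limit, the condition $\lambda/\iota\to0$ is equivalent to $km/n^{k-1}\to\infty$. Thus the error grows linearly up to the threshold when $n^{k-1}/k\ll m\ll N$, and it is a staircase when $1\ll m\ll n^{k-1}/k$. With two labels, the staircase is a single jump from 0 to $1/2$.

## V. NIV AND RANDOM SAMPLES

In applications the sample is seldom chosen by the learner, as remarked in [1]. The next theorem shows that a random sample has the same threshold, with $\bar dm$ in place of $D$. The function $f$ may be selected after the sample is drawn.

*Theorem 6: Let $k\ge2$, $m\to\infty$ and $p\to0$, and let $S$ be a uniformly random subset of size $m$. For each fixed $\delta>0$, both statements below hold with probability tending to 1.*

*(a) Some classifier trained on $S$ has error at most $(1+\delta)N\nu(f)/(\bar dm)+\delta$ on every $f$.*

*(b) Every classifier trained on $S$ has error at least $1-1/q$ on some $f$ with $\nu(f)\le(1+\delta)(1-1/q)\bar dp$.*

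*Proof:* Chebyshev's inequality gives $d(S)/(\bar dm)\to1$ in probability. The proof of Theorem 1 works with $d(S)$ in place of $D$, which gives (b).

For (a), we may pass to a subsequence on which $k$ is fixed or $k\to\infty$. In the first case, let $W$ be the set of inputs of depth greater than $\sqrt n$. In the second, let $W=\{x:d(x)\ge\bar d-k^{2/3}\}$. In both cases $|A\setminus W|=o(N)$. By Lemma 5, there is $a=(1+o(1))/\bar d$ such that $F(s,x)\le a$ whenever $s\in W$ and $x\sim s$.

We choose $0<\mu\le1/2$ so that $G_\mu=(L+\mu)^{-1}$ satisfies

$$\operatorname{tr}(\mu G_\mu)=o(m). \tag{12}$$

For $k\ge3$, take $\mu$ so small that this trace is at most 2. For $k=2$, take $\mu=p^4$. Then (6) and $H_t(x,x)\le1$ give $H_t(x,x)\le2/N+Ct^{-1/2}$. Integrating against $\mu e^{-\mu t}$ bounds the trace by $2+CN\sqrt\mu=2+Cmp$.

Generate $S$ by drawing $s_1,\dots,s_m$ independently and uniformly, and then adding random inputs until there are $m$ distinct ones. Put

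$$\xi=\mathbf 1_W\Big(\sum_j\delta_{s_j}-p\Big),\qquad u=G_\mu\xi.$$

The vector $\xi$ is a sum of independent centred vectors. Hence $\mathbb E\|\mu u\|_2^2\le p\operatorname{tr}((\mu G_\mu)^2)\le p\operatorname{tr}(\mu G_\mu)$. By (12) and the Cauchy–Schwarz inequality,

$$\mathbb E\|\mu u\|_1=o(m). \tag{13}$$

Fix an edge $x\sim y$. Then $u(x)-u(y)=\sum_j(\zeta_j-\mathbb E\zeta_j)$, where

$$\zeta_j=\mathbf 1_W(s_j)\big(G_\mu(s_j,x)-G_\mu(s_j,y)\big).$$

By Lemma 3, the largest difference of $G_\mu(s,\cdot)$ along an edge occurs on an edge leaving $s$. Since $G_\mu=\int_0^\infty e^{-\mu t}H_t\,dt$, this difference is at most $\max_{z\sim s}F(s,z)$. Thus $|\zeta_j|\le a$.

Let $\kappa=\log(1/p)$. Lemma 5(c) gives $\mathbb E\zeta_j^2\le C\kappa/(k^2N)$. In particular $|\mathbb E\zeta_j|=o(a)$, because $N\ge1/p$. The centred variables are therefore bounded by some $a'=(1+o(1))/\bar d$ that does not depend on the edge. Their total variance $\sigma^2$ is at most $Cp\kappa a'^2$. For $z\ge1$, Bennett's inequality [13] gives

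$$\Pr\big(|u(x)-u(y)|\ge za'\big)\le2\Big(\frac{e\sigma^2}{za'^2}\Big)^z\le2\theta^z,\qquad\theta=Cp\kappa\to0.$$

Let $\eta=\kappa^{-1/2}$. Define the total overload, with each edge counted once, by

$$X=\sum_{x\sim y}\max\{0,\ |u(x)-u(y)|-(1+\eta)a'\}.$$

There are at most $kN$ edges, so integrating the tail bound gives

$$\mathbb EX\le CN\theta^{1+\eta}\le Cm\kappa\,\theta^\eta=o(m), \tag{14}$$

since $\theta^\eta=e^{-(1+o(1))\sqrt\kappa}$.

Finally, sum $\xi=Lu+\mu u$ over any $T\subseteq A\setminus S$. This gives

$$p|T\cap W|\le(1+\eta)a'|\partial T|+X+\|\mu u\|_1.$$

Hence Lemma 2 applies with $\alpha=(1+\eta)a'/p$ and $\beta=|A\setminus W|+(X+\|\mu u\|_1)/p$. By (13) and (14), $\beta/N\to0$ in probability, which proves (a). □

The threshold for a random sample is therefore asymptotic to

$$2p\cdot\frac{k(n-1)(q-1)}{nq}.$$

The second factor is the expected NIV of a uniformly random function [1, Theorem 1]. In other words, a random fraction $p$ of the inputs guarantees generalization up to $2p$ times the NIV of pure noise, and no further.

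## VI. DISCUSSION

In this section, we compare our results with the closest earlier work. Table 1 summarizes the comparison with [1].

**TABLE 1.** Bounds on the worst-case error. Asymptotic entries assume $m\to\infty$ and $m/N\to0$.

| Quantity | Grillo et al. [1] | This paper |
|---|---|---|
| Upper bound on the error | $NV/(km)$, if $\sqrt[k]m$ divides $n$ | $(1+o(1))NV/D$, with no divisibility condition |
| NIV at which the error reaches $1/2$ | Between $km/(2N)$ and $2km/N$, for those $m$ | $(1+o(1))D/(2N)$ |
| NIV at which the error reaches $1-1/q$ | Not given for $q>2$ | $(1+o(1))(1-1/q)D/N$ |
| The same for a random sample, $k\ge2$ | Not given | $(1+o(1))(1-1/q)\bar dm/N$ |

Guillory and Bilmes [3] introduced the parameter $\Psi(S)=\min|\partial T|/|T|$, taken over nonempty $T\subseteq A\setminus S$. For binary labels, they bound the mistakes of minimum-cut prediction by $2\operatorname{cut}(f)/\Psi(S)$. The hypothesis of Lemma 2 with $\beta=0$ is their condition. Since $\Psi(S)\le D/(N-m)$, their error guarantee is at least $2N\nu(f)/D$ for every sample, which is asymptotically twice (9). The proof of Theorem 3 also determines the optimum of their parameter on grids: $\max_{|S|=m}\Psi(S)=(1+o(1))D/N$ as $p\to0$. The works [4] and [5] give efficient approximations of this optimum. Our results are sharp, but they are restricted to grids and make no claim on running time.

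Kleinberg, Sandler and Slivkins [6] show that random samples detect cuts, with a sample size governed by the ratio of cut size to edge connectivity. On the grid, this gives the scale $\operatorname{cut}(f)/(km)$ up to constant and logarithmic factors, whereas Theorem 6 gives the constant at the threshold. Learning results for small total influence, such as [14], fix $f$ before the random queries are made. They concern a weaker guarantee and do not bound the error of Definition 2.

Green energy has been used to distribute points on manifolds [15], [16] and on graphs [17], with conclusions about weak convergence or transport distance. Combining minimality in one point with a maximum principle is also a known way to separate Coulomb charges, attributed to Lieb (see [18]). Lemma 4 applies that idea to the differences of the potential, which controls the flow on every edge.

## VII. CONCLUSION

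We have determined how much NIV a large sample of small density can tolerate in the worst case. Theorems 1 and 3 show that the threshold is asymptotic to $(1-1/q)D/N$, and that adaptive queries do not move it. Theorem 4 makes it exact for a family of sample sizes. Theorem 5 describes the error below the threshold, and Theorem 6 shows that random sampling only replaces the largest degrees by the mean degree.

The following questions remain open:

- When $km$ is comparable to $n^{k-1}$, we know the threshold but not the whole limit curve.
- When $m/N$ is a fixed constant, Theorem 3(a) applies, but the optimal constant is not determined.
- Our construction uses an energy minimizer and a thin tree. It would be useful to attain (9) with a practical algorithm.
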